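# The cost of scenario decomposition for monotone equilibria at high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibria of two-settlement markets under uncertainty are commonly computed by solving one scenario at a time. We ask how many such solves are unavoidable. The task is to find a point of residual at most $\epsilon$ for the average of $n$ monotone, 1-Lipschitz maps on $\mathbb R^d$, given that the average has a zero in the unit ball. A solve balances one scenario against an arbitrary maximal monotone operator chosen by the method. It returns the resulting first-stage decision and the scenario's value there. For $n\ge2$, $d\ge4$ and $\epsilon\le(nd)^{-154}$, we prove that every randomized method needs $\Omega(nd\log(1/\epsilon)/\log(nd))$ solves in the worst case. The hard instances are strongly monotone two-stage mixed linear complementarity problems. A classical cutting-plane scheme uses $O(nd\log(1/\epsilon))$ solves, so in this range it is optimal up to a factor $\log(nd)$. For affine scenario maps in the same range, the complexity is $\Theta(nd)$.

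## 1 Introduction

In a two-settlement power market, firms take forward positions and adjust them once wind and demand are known. Kannan, Shanbhag and Kim [10] show that a networked Cournot market of this kind leads to a monotone linear complementarity problem with an asymmetric matrix. The problem grows with the number of scenarios. They therefore solve it by distributed regularization schemes, which they assess by how the effort scales with the sample space. Matrix splitting [16], progressive hedging [15] and its variants with asymmetric metrics [3] have the same purpose. This paper asks how far any scheme can go when it decomposes by scenario and relies only on monotonicity.

Suppose there are $n$ scenarios and $d$ first-stage variables. Variance reduction reaches accuracy $\epsilon$ with $O(n+\sqrt n/\epsilon)$ scenario evaluations, up to logarithms [1, 4]. At high accuracy, cutting planes do better and use $O(nd\log(1/\epsilon))$ evaluations [13, 14]. This second bound looks wasteful. It revisits every scenario about $d$ times for each digit, and it never solves a scenario against a model of the rest of the market.

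The known lower bounds do not say whether this waste is necessary. Woodworth and Srebro [17] treat convex finite sums with gradient and proximal oracles. Han, Xie and Zhang [8] and Zhou [18] treat saddle-point problems and monotone inclusions for linear-span methods. In these constructions the dimension grows with the required accuracy. In fixed dimension, the bound $\Omega(d\log(1/\epsilon))$ for one nonsmooth convex function [14] has no factor $n$. Dong et al. [5] settle sums of convex functions in terms of the total size of their supports, which need not force the product $nd$ when the variables are shared.

The closest work concerns linear algebra. Braverman et al. [2] show that a polynomially conditioned linear system can require $\Omega(d)$ matrix-vector products. Communication bounds for a sum of privately held matrices are known for exact computation with smooth messages [12] and over finite fields [11]. To our knowledge, no earlier bound combines the factors $n$, $d$ and $\log(1/\epsilon)$ for monotone problems, even for plain evaluations.

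The paper makes two contributions.

1. For $n\ge2$, $d\ge4$ and $\epsilon\le(nd)^{-154}$, we prove that $\Omega(nd\log(1/\epsilon)/\log(nd))$ scenario solves are necessary. The method may be randomized, need not obey a span condition, and may couple a scenario to any maximal monotone operator. For affine maps in this range we obtain the exact order $nd$.
2. We give a way to analyze such solves. The point at which a scenario is observed depends on its hidden data, so the usual Gaussian conditioning fails. We show that each solve only multiplies the conditional density by the absolute value of a polynomial. Two lightly queried scenarios then suffice to average these factors out.

Three ingredients are adapted from earlier work. The idea that an unexplored block still controls the inverse of a random matrix is from [2]. Hiding a matrix as a sum of random shares is standard in communication complexity [11]. Nesting hard instances at decreasing scales goes back to [14].

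Section 2 states the model and Sect. 3 proves the lower bounds. Section 4 recalls the scheme that nearly attains them. Section 5 discusses consequences and limitations, and Sect. 6 concludes.

## 2 Model

Let $x\in\mathbb R^d$ be the first-stage decision, and let the scenarios $\omega=1,\dots,n$ be equally likely. Eliminating the second-stage variables $y$ of scenario $\omega$ gives its marginal cost map

$$F_\omega(x)=D^\omega_{11}x+D^\omega_{12}y+q^\omega_1,\qquad 0\in D^\omega_{21}x+D^\omega_{22}y+q^\omega_2+\mathcal N_{Y^\omega}(y).\tag{1}$$

Here $Y^\omega$ is a possibly unbounded box and $\mathcal N$ denotes the normal cone. If the block matrix $D^\omega$ is positive semidefinite, though not necessarily symmetric, then $F_\omega$ is monotone. Adding multipliers for the bounds turns (1) into a mixed linear complementarity problem. In [10], $x$ collects the forward bids, and $y$ collects the real-time decisions and multipliers.

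We work with the following class, whose members need not have the form (1).

**Assumption 1**

(A1) Each $F_\omega:\mathbb R^d\to\mathbb R^d$ is monotone and 1-Lipschitz.

(A2) The average $F=\frac1n\sum_\omega F_\omega$ has a zero in the Euclidean unit ball.

An *$\epsilon$-equilibrium* is a point $x$ with $\|F(x)\|\le\epsilon$.

**Definition 1** (Scenario solve) The method names a scenario $\omega$ and a maximal monotone operator $H$ on $\mathbb R^d$. It receives a point $x$, called the *answer*, with

$$0\in F_\omega(x)+H(x),$$

together with $F_\omega(x)$. If no such point exists, it is told so.

Different choices of $H$ give the usual decomposition steps.

- $H=\mathcal N_{\{\bar x\}}$ evaluates $F_\omega(\bar x)$, as in Benders decomposition and projection methods.
- A constant $H$ gives a step of price decomposition.
- $H(x)=w+P(x-\bar x)$ gives a step of progressive hedging or ADMM on the maps $F_\omega$. The positive semidefinite matrix $P$ may be asymmetric and may change at every step.
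- $H$ may also contain a trust region, or any monotone model of the other scenarios.

Our hard instances are continuous and strongly monotone, so every solve on them has exactly one answer.

A *method* chooses its solves and its output from a random seed and the previous replies. Computation is free. We require only measurability: the scenario, the values of $(I+H)^{-1}$ and the output are Borel functions of their arguments.

## 3 Analysis

Until Sect. 3.3, let $n\ge2$, let $d\ge4$ be even, and put $N=nd$. Thus $N\ge8$ and $d\le N/2$. We make no attempt to optimize exponents.

### 3.1 A matrix hidden among the scenarios

Let $\mathbb S$ be the space of skew-symmetric $d\times d$ matrices, and put $|A|^2=\sum_{k<l}A_{kl}^2$. A *standard* element of $\mathbb S$ has independent standard normal entries above the diagonal. Its law is invariant under orthogonal changes of basis.

Take independent standard $M,G_1,\dots,G_n\in\mathbb S$ and an independent standard normal vector $b$. Set

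$$A_\omega=M+\sigma\Big(G_\omega-\frac1n\sum_{\omega'}G_{\omega'}\Big),\qquad \sigma=N^9.\tag{2}$$

The average of the $A_\omega$ is $M$, and their joint density is proportional to

$$\exp\Big(-\frac{|M|^2}2-\frac1{2\sigma^2}\sum_\omega|A_\omega-M|^2\Big).\tag{3}$$

Since $\mathbb E\|A_\omega\|^2\le2d^2\sigma^2$, Markov's inequality gives

$$\mathbb P\big(\max_\omega\|A_\omega\|>N^{13}\big)\le N^{-6}.\tag{4}$$

The next definition isolates the only property of a solve that we use.

**Definition 2** (Query) A *query* is a map $\xi:\mathbb S\to\mathbb R^d$ for which some $\Lambda<\infty$ satisfies

$$\|\xi(A')-\xi(A)\|\le\Lambda\|(A'-A)\xi(A)\|\qquad\text{for all }A,A'\in\mathbb S.\tag{5}$$

When it is put to scenario $\omega$, the *reply* is the pair $(\xi(A_\omega),A_\omega\xi(A_\omega))$.

Every query is locally Lipschitz. A constant query is an ordinary matrix-vector product. An *observer* knows $b$ and puts a bounded number of adaptively chosen queries. We call a quantity *known* if it is determined by $b$ and the replies.

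**Lemma 1** *Condition on $b$ and the replies. Then $(A_1,\dots,A_n)$ has a density on the affine space of tuples that reproduce the recorded products. This density is proportional to (3) times $\prod_\omega|p_\omega(A_\omega)|$. Each $p_\omega$ is a known polynomial whose degree is at most $d$ times the number of nonconstant queries put to $\omega$.*

*Proof* We use induction on the number of queries. Suppose the next query goes to $\omega$. Let $U$ be the orthogonal complement of the vectors $\xi$ recorded so far for $\omega$. The possible values of $A_\omega$ are $A^0+Z$, where $A^0$ is known and $Z$ is any skew map of $U$, extended by zero.

Let $\zeta(Z)$ be the projection of $\xi(A^0+Z)$ onto $U$. By (5), $Z$ and $Z'$ give the same reply exactly when $(Z'-Z)\zeta(Z)=0$. If $\zeta$ vanishes somewhere, the reply is therefore constant and nothing changes.

Otherwise, fix an orthonormal basis of $U$. The reply determines the index of the first nonzero coordinate of $\zeta$, so we may treat each index separately. List that coordinate first, and write $\zeta=(\zeta_1,\zeta')$ and

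$$Z(a,B)=\begin{pmatrix}0&-a^T\\ a&B\end{pmatrix}.$$

Let $\mathcal O$ be the open set of vectors $s$ with $\zeta_1(Z(s,0))\ne0$. On $\mathcal O$, let $g(s)$ be $\zeta'/\zeta_1$ evaluated at $Z(s,0)$. The map $g$ is locally Lipschitz.

For any vector $\zeta$ with $\zeta_1\ne0$,

$$(Z(a,B)-Z(s,0))\zeta=0\iff a=s-B\zeta'/\zeta_1.$$

Indeed, the first row of this system follows from the others because $B$ is skew. Hence each $Z$ with $\zeta_1(Z)\ne0$ shares its reply with exactly one $Z(s,0)$. The matrices with that reply are $Z(s-Bg(s),B)$, with $B$ an arbitrary skew matrix. Observing the reply is thus the same as observing $s$.

For fixed $B$, the map $s\mapsto s-Bg(s)$ is a locally Lipschitz bijection from $\mathcal O$ onto $\{a:\zeta_1(Z(a,B))\ne0\}$. By the area formula [6], passing from $(a,B)$ to $(s,B)$ multiplies the joint density by

$$|\det(I-B\,Dg(s))|.$$

Given $s$, the matrix $B$ is an affine coordinate for the remaining values of $A_\omega$. The determinant is a polynomial in $B$ of degree at most $d$. For a constant query, $Dg=0$ and the factor is one. □

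The polynomial factors may distort the law of each $A_\omega$ considerably. We now show that they barely affect one entry of the average, and that this entry controls $M^{-1}$.

**Lemma 2** *Suppose that, when the observer stops, some two scenarios have together received at most $d/2-1$ queries. After further constant queries, there are known matrices $P,P'$ and a random scalar $m$ such that*

$$M^{-1}=P+P'/m,\qquad \|M^{-1}\|\ge1/|m|.$$

*There is also a known event $\mathcal G$, of probability at least $1-N^{-6}$, on which the conditional density $f$ of $m$ satisfies*

$$f(m)\ge\tfrac15\ \text{ for }|m|\le1,\qquad m^2f(m)\le1\ \text{ for all }m.\tag{6}$$

*Proof* Call the two scenarios $i$ and $j$. List their recorded vectors as $\xi_1,\dots,\xi_{d/2-1}$, padding with zeros.

*Step 1: reduction to a plane.* Put $W_0=\mathbb R^d$, and do the following for $t=1,\dots,d/2-1$.

- Choose a unit vector $v_t\in W_{t-1}$ whose span contains the projection of $\xi_t$ onto $W_{t-1}$. Query $v_t$ in every scenario.
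- The projection of $Mv_t$ onto $W_{t-1}$ is now known, and it is orthogonal to $v_t$. Write it as $\pi_tw_t$, with $w_t\in W_{t-1}$ a unit vector orthogonal to $v_t$. Query $w_t$ in every scenario.
- Put $W_t=W_{t-1}\cap\{v_t,w_t\}^\perp$.

The final space $W$ is a plane orthogonal to every $\xi_t$. Let $u,u'$ be an orthonormal basis of $W$. Query $u$ in every scenario other than $i$ and $j$, and put

$$a_\omega=u^TA_\omega u',\qquad m=u^TMu'.$$

Everything is now known except $a_i$ and $a_j$, and no recorded product constrains these two numbers.

Work in the basis $v_1,w_1,v_2,w_2,\dots,u,u'$. Expanding Pfaffians along the rows $v_1,v_2,\dots$ gives

$$\operatorname{Pf}M=\pm m\prod_t\pi_t.$$

The same expansion shows that deleting the rows and columns $u,u'$ leaves the Pfaffian $\pm\prod_t\pi_t$. Almost surely $M$ is invertible, so this product is nonzero.

An off-diagonal entry of $M^{-1}$ is, up to sign, the Pfaff minor obtained by deleting its two indices, divided by $\operatorname{Pf}M$. Each minor is affine in $m$. This gives $M^{-1}=P+P'/m$ and $|u^TM^{-1}u'|=1/|m|$.

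*Step 2: the law of $m$.* Put $\Sigma=\sum_{\omega\ne i,j}a_\omega$ and $\mathcal G=\{|\Sigma|\le nN^{13}\}$. The event $\mathcal G$ is known, and (4) bounds the probability of its complement.

Write $a_i=s/2+t$ and $a_j=s/2-t$, so that $s=nm-\Sigma$. By Lemma 1 and the identity $\sum_\omega(a_\omega-m)^2=\sum_\omega a_\omega^2-nm^2$, the density of $m$ is proportional to $e^{-m^2/2+\psi(m)}$, where

$$\psi(m)=\frac{nm^2}{2\sigma^2}-\frac{s^2}{4\sigma^2}+\log\Psi(s),\qquad 
\Psi(s)=\int|q_s(t)|e^{-t^2/\sigma^2}dt.$$

Here $q_s(t)=p(s/2+t)\,\tilde p(s/2-t)$, for nonzero polynomials $p,\tilde p$ whose degrees sum to some $D\le d^2/2$.

Logarithmic differentiation gives

$$|\partial_sq_s(t)|\le\frac12\sum_r\frac{|q_s(t)|}{|t-r|},$$

where $r$ runs over the $D$ complex roots of $q_s$. Apply Lemma 6 of the Appendix to each root, after the substitution $t=\sigma t'/\sqrt2$. This yields $|\Psi'|\le6D^2\Psi/\sigma$ almost everywhere. On $\mathcal G$, therefore,

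$$|\psi'(m)|\le\frac{n|m|}{\sigma^2}+\frac{n(n|m|+nN^{13})}{2\sigma^2}+\frac{6nD^2}{\sigma}\le N^{-3}(1+|m|).$$

As $N\ge8$, it follows that $|\psi(m)-\psi(0)|\le0.001+0.002m^2$. So $f$ is proportional to a function between $e^{-0.001-0.502m^2}$ and $e^{0.001-0.498m^2}$, whose integral lies between $2.49$ and $2.52$. Both bounds in (6) follow. □

**Proposition 1** *Put $\delta=N^{-23}$. Under the hypothesis of Lemma 2, every known number $\hat X$ and every fixed coordinate $l$ satisfy*

$$\mathbb P\big(|\hat X-(M^{-1}b)_l|\le\delta\big)\le33N^{-4}.$$

*Proof* Put the further queries of Lemma 2. Then $X:=(M^{-1}b)_l=\alpha+\gamma/m$, with $\alpha$ and $\gamma$ known. Let $\tau=N^{-19}$. We split $\mathcal G$ into three known events.

*Case 1: $|\gamma|>\tau$.* By (6), the conditional density of $1/m$ is at most one. The conditional probability of $|\hat X-X|\le\delta$ is thus at most $2\delta/\tau=2N^{-4}$.

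*Case 2: $|\gamma|\le\tau$ and $|\alpha|>N^{11}+2$.* With conditional probability at least $1/5$ we have $1/2\le|m|\le1$, and then $|X|>N^{11}$. Given $M$, the variable $X$ is centered normal with standard deviation $\|M^{-1}e_l\|$. By Lemma 5 of the Appendix and Markov's inequality,

$$\mathbb P(|X|>N^{11})\le\mathbb P(\|M^{-1}\|>N^7)+N^{-4}\le2N^{-4}.$$

Hence this case has probability at most $10N^{-4}$.

*Case 3: $|\gamma|\le\tau$ and $|\alpha|\le N^{11}+2$.* With conditional probability at least $\tau/5$ we have $\tau/2\le|m|\le\tau$. Then $\|M^{-1}\|\ge1/\tau$ and $|X|\le2N^{11}$. The probability of this case is therefore at most

$$\frac5\tau\,\mathbb P\big(\|M^{-1}\|\ge1/\tau,\ |X|\le2N^{11}\big)\le\frac{10N^{11}}\tau\,\mathbb E\left[\frac{\mathbf 1\{\|M^{-1}\|\ge1/\tau\}}{\|M^{-1}e_l\|}\right].$$

By orthogonal invariance, we may replace $e_l$ by an independent uniform unit vector $e$. The singular values of a skew matrix come in pairs. So $\|M^{-1}e\|\ge\|M^{-1}\|\,\|\Pi e\|$, where $\Pi$ projects onto a plane determined by $M$.

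Writing $e$ as a normalized Gaussian vector gives

$$\mathbb E\|\Pi e\|^{-1}\le1+\sqrt{\pi d/2}\le2\sqrt d.$$

By Lemma 5, the expectation in the previous display is at most $2\sqrt d\,\tau\cdot d^3\tau$. This case thus has probability at most $20N^{11}d^{7/2}\tau\le20N^{-4}$.

Adding the three bounds and $\mathbb P(\mathcal G^c)\le N^{-6}$ completes the proof. □

### 3.2 Nested scenario maps

We now place a fresh copy of (2) near the solution of the previous copy. Each copy must be exactly invisible until that solution is approached, and each scenario must remain monotone.

Fix a number of levels $K\ge1$, and put

$$\mu=N^{-36},\quad \nu=\mu/K,\quad \rho=N^{21},\quad R=2\rho/\mu,\quad r_k=N^{-81(k-1)}.$$

Let $A_{\omega,0}=0$. Level $k$ has data $(A_{\omega,k})_\omega$, $M_k$ and $b_k$, as in (2). Put $E_{\omega,k}=A_{\omega,k}-A_{\omega,k-1}$. Call the level *regular* if, for all $\omega$,

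$$\|M_k^{-1}\|\le N^5,\qquad \|E_{\omega,k}^{-1}\|\le N^5,\qquad \|A_{\omega,k}\|\le N^{13},\qquad \|b_k\|\le N^2.$$

Given the earlier levels, a fresh draw is regular with probability at least $0.99$. Indeed, by Lemma 5, (4) and Markov's inequality, it fails with probability at most

$$(n+1)d^3N^{-5}+N^{-6}+dN^{-4}<0.01.$$

We draw the levels in order, each conditioned on being regular.

Let $Y=[-\rho,\rho]^d$. Define $S_{\omega,k}(z)$ as the vector $y\in Y$ that solves

$$z-\xi\in\mathcal N_Y(y),\qquad y=(E_{\omega,k}+\nu I)\xi-b_k.\tag{7}$$

This is a variational inequality over $Y$ with matrix $(E_{\omega,k}+\nu I)^{-1}$. That matrix is strongly monotone with modulus $\nu/\|E_{\omega,k}+\nu I\|^2$. Hence, for any skew data, $S_{\omega,k}$ is single-valued, monotone and Lipschitz with constant $\|E_{\omega,k}+\nu I\|^2/\nu$.

Define $h:\mathbb R^d\to\mathbb R^d$ coordinatewise by

$$h(z)_l=-\rho\,\operatorname{sign}(z_l)\min\{1,\max\{0,|z_l|/R-1\}\}.$$

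Starting from $c_1=0$ and $F^0_\omega(x)=\mu x$, put

$$F^k_\omega(x)=F^{k-1}_\omega(x)+r_k\,(S_{\omega,k}+h)\Big(\frac{x-c_k}{r_k}\Big),$$

$$c_{k+1}=c_k+r_k(M_k+\mu_kI)^{-1}b_k,\qquad \mu_k=\mu+k\nu.$$

Let $F^k$ be the average of the $F^k_\omega$. Finally, define the unions of slabs

$$\mathcal Z_k=\{x:\ |x_l-c_{k,l}|\le2Rr_k\ \text{ for some }l\}.$$

**Lemma 3** *For regular levels and $1\le k\le K$, the following hold.*

*(a) $\mathcal Z_{k+1}\subset\mathcal Z_k$, and $F^k_\omega=F^{k-1}_\omega$ outside $\mathcal Z_k$.*

*(b) $F^k_\omega$ is $\mu/2$-strongly monotone and $K^2N^{64}$-Lipschitz. It has the form (1) with $D^\omega$ positive semidefinite.*

*(c) $F^k(c_{k+1})=0$ and $\|c_{k+1}\|\le2N^7$.*

*(d) If $x\in\mathcal Z_{k+1}$, then $|(x-c_k)_l/r_k-(M_k^{-1}b_k)_l|\le\delta$ for some $l$.*

*Proof* For skew $A$ and real $t$, we have $\|(A+tI)^{-1}\|\le\|A^{-1}\|$. Consequently,

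$$\|c_{k+1}-c_k\|\le N^7r_k,\qquad 2Rr_{k+1}=4N^{-24}r_k\le\delta r_k/2.\tag{8}$$

(a) By (8), the $l$th slab of $\mathcal Z_{k+1}$ lies in $\{|x_l-c_{k,l}|\le Rr_k\}$. This proves the inclusion.

In (7), $\|\xi\|\le N^5(\sqrt d\rho+N^2)\le N^{27}<R$. If $|z_l|>2R$, then $z_l-\xi_l$ is nonzero and has the sign of $z_l$. It follows that $y_l=\rho\operatorname{sign}(z_l)=-h(z)_l$. So $S_{\omega,k}+h$ vanishes when every $|z_l|$ exceeds $2R$.

(b) In coordinate $l$, the $h$-term of level $k$ has slope $-\mu/2$ on the set $Rr_k<|x_l-c_{k,l}|<2Rr_k$, and slope zero elsewhere. By the nesting just proved, these sets are disjoint for different levels. The sum of $\mu x$ and the $h$-terms is therefore separable, with slopes in $[\mu/2,\mu]$.

Each $S$-term is monotone, with Lipschitz constant at most $9N^{26}/\nu=9KN^{62}$. This gives both constants.

For the form (1), note that an $S$-term is the solution $y'$ of

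$$0\in(E_{\omega,k}+\nu I)^{-1}(y'+r_kb_k)-(x-c_k)+\mathcal N_{r_kY}(y').$$

In each coordinate, the separable part equals $\mu x_l/2$, plus a constant, plus positive multiples of projections of $x_l$ onto intervals $J$. Such a term, with multiple $\lambda$, solves $0\in y'/\lambda-x_l+\mathcal N_{\lambda J}(y')$. All couplings between $x$ and these variables are skew, and all diagonal blocks are positive definite. Hence $D^\omega$ is positive semidefinite.

(c) If $\|z\|\le2N^7$, then $(E_{\omega,k}+\nu I)z-b_k$ lies in $Y$. It therefore equals $S_{\omega,k}(z)$, and also $h(z)=0$. By (8), the balls with centers $c_k$ and radii $2N^7r_k$ are nested. Induction on $k$ shows that, on the $k$th ball,

$$F^k(x)=(M_k+\mu_kI)(x-c_k)-r_kb_k=(M_k+\mu_kI)(x-c_{k+1}).$$

The point $c_{k+1}$ lies in this ball, and hence in the first.

(d) Since $\mu_k\le2\mu$,

$$\|(M_k+\mu_kI)^{-1}b_k-M_k^{-1}b_k\|\le2\mu N^{12}\le\delta/2.$$

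Combine this with (8). □

**Lemma 4** *Fix regular levels $1,\dots,k-1$ and the vector $b_k$. Allow $A=A_{\omega,k}$ to be any skew matrix. Then the outcome of a solve on $F^k_\omega$ is determined by the reply to one query to $A$.*

*Proof* Write $F^k_\omega(x)=\Phi(x)+r_kS_{\omega,k}(z)$, where $z=(x-c_k)/r_k$. The map $\Phi$ does not depend on $A$. It is continuous and $\mu/2$-strongly monotone, by the proof of Lemma 3(b). So, for every $A$, the solve has a unique answer $x$, with associated vectors $y$ and $\xi$ in (7).

Let $\Delta$ denote the change when $A$ is replaced by $A'$. Monotonicity of $\Phi+H$ gives $\Delta y^T\Delta z\le0$. Monotonicity of $\mathcal N_Y$ gives $\Delta y^T\Delta\xi\le\Delta y^T\Delta z$. Since $A'-A_{\omega,k-1}$ is skew,

$$0\ge\Delta y^T\Delta\xi=\nu\|\Delta\xi\|^2+\Delta\xi^T(A'-A)\xi.$$

Thus $A\mapsto\xi$ satisfies (5) with $\Lambda=1/\nu$.

The reply $(\xi,A\xi)$ determines $y$ through (7). Then $x$ is the unique solution of $0\in\Phi(x)+r_ky+H(x)$, and $F^k_\omega(x)=\Phi(x)+r_ky$. □

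### 3.3 The lower bounds

**Theorem 1** (Cost of decomposition) *Let $n\ge2$, $d\ge4$ and $0<\epsilon\le(nd)^{-154}$. Put*

$$K=\left\lfloor\frac{\log(1/\epsilon)}{154\log(nd)}\right\rfloor.$$

*There is a distribution on instances satisfying Assumption 1 with the following property. Every method that makes at most $ndK/40$ scenario solves returns an $\epsilon$-equilibrium with probability less than $1/10$.*

*The scenario maps of these instances have the form (1) with positive semidefinite matrices. They are strongly monotone with modulus at least $1/(2K^2(nd)^{100})$.*

*Proof* Suppose first that $d$ is even. Put $L=K^2N^{64}$ and $R_0=2N^7$, and use the maps

$$x\mapsto F^K_\omega(R_0x)/(LR_0).$$

By Lemma 3 they satisfy Assumption 1 and have the stated form and modulus. Solves on them correspond one-to-one to solves on the $F^K_\omega$, so we work in the unscaled variables.

Since $\epsilon\le N^{-154K}$, a successful output $x$ satisfies $\|F^K(x)\|\le LR_0\epsilon\le r_{K+1}$. Strong monotonicity then gives $\|x-c_{K+1}\|\le2r_{K+1}/\mu$, so $x\in\mathcal Z_{K+1}$.

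Fix the seed of a method with budget $T$. Let the method evaluate one scenario at its output, and then continue with arbitrary evaluations forever. Put $t_0=1$. For $k\ge1$, let $t_k$ be the index of the first answer in $\mathcal Z_{k+1}$ when the method is run on $(F^k_\omega)_\omega$, with $t_k=\infty$ if there is none. Then $t_k$ depends only on levels $1,\dots,k$, and success implies $t_K\le T+1$.

By Lemma 3(a) and the uniqueness of answers, the runs on $F^{k-1}$ and $F^k$ coincide before solve $t_{k-1}$. None of those answers lies in $\mathcal Z_{k+1}$, so $t_k\ge t_{k-1}$.

Put $Q=\lfloor N/8\rfloor$. Call level $k$ *short* if $t_{k-1}<\infty$ and $t_k<t_{k-1}+Q$. We claim that

$$\mathbb P(\text{level }k\text{ is short}\mid\text{levels }1,\dots,k-1)\le0.04.\tag{9}$$

The conditioning fixes $c_k$, $t_{k-1}$ and the history before solve $t_{k-1}$. Draw level $k$ from (2), without requiring regularity. Continue the method from that history for $Q$ solves on $(F^k_\omega)_\omega$.

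By Lemma 4, an observer can simulate these solves with $Q$ queries. The two least queried scenarios together receive at most $2Q/n\le d/4\le d/2-1$ of them.

Suppose the level is regular and short. By Lemma 3(d), one of the $Qd$ known numbers $(x-c_k)_l/r_k$, with $x$ among these answers, is within $\delta$ of $(M_k^{-1}b_k)_l$. Proposition 1 bounds the probability of this by

$$33N^{-4}Qd\le\frac{33}{16N^2}<0.033.$$

Conditioning on regularity divides this bound by at least $0.99$, which proves (9).

By (9) and Markov's inequality, fewer than $K/2$ levels are short with probability at least $0.92$. In that event, $t_K>1+KQ/2$. A method with $T\le KQ/2$ therefore succeeds with probability at most $0.08$. Averaging over the seed preserves this bound. Finally, $Q\ge N/16$.

If $d$ is odd, carry out the construction in the first $d-1$ coordinates, with $N=n(d-1)$. Let the last component of each map be $\mu x_d$. The sets $\mathcal Z_k$ refer to the first $d-1$ coordinates. Lemma 4 and its proof hold with $z$ formed from those coordinates, although $H$ acts on all of $\mathbb R^d$.

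In both cases $N\ge4nd/5$, so $KQ/2\ge ndK/40$. □

For affine maps, the order can be determined exactly.

**Theorem 2** (Affine scenarios) *Let $n\ge2$, $d\ge4$ and $0<\epsilon\le(nd)^{-80}$. On instances of Assumption 1 with affine scenario maps, $n(d+1)$ solves suffice to find an exact equilibrium. On some distribution of such instances, every method making at most $nd/20$ solves returns an $\epsilon$-equilibrium with probability less than $1/10$.*

*Proof* Evaluations at $d+1$ affinely independent points determine each map. This proves the upper bound.

For the lower bound, take one regular level and put $F_\omega(x)=(A_\omega+\mu I)x-b$. Treat odd $d$ as above. Rescale as in Theorem 1, with $L=2N^{13}$ and $R_0=N^7$.

For a fixed $H$, monotonicity gives $\mu\|\Delta x\|\le\|(A'-A)x\|$. So each solve is a query, and $nd/20\le\lfloor N/8\rfloor$ solves meet the hypothesis of Lemma 2.

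A successful output satisfies $\|F(x)\|\le2N^{-60}\le\mu\delta/2$ in the unscaled variables. It is therefore within $\delta/2$ of $(M+\mu I)^{-1}b$, and its first coordinate is within $\delta$ of $(M^{-1}b)_1$. By Proposition 1, this has probability at most $33N^{-4}/0.99<1/10$. □

## 4 A distributed regularization scheme for computing equilibria

The following scheme combines Tikhonov regularization with the center-of-gravity method. Both ingredients are classical [13, 14]. We include the short analysis so that the upper and lower bounds refer to the same problem.

**Algorithm 1: Regularized cutting-plane scheme**

0. Put $\lambda=\epsilon/2$, and let $C$ be the ball of radius 2 about the origin.
1. Evaluate every scenario at the centroid $c$ of $C$.
2. If $\|F(c)\|\le\epsilon$, return $c$.
3. Replace $C$ by $\{x\in C:(F(c)+\lambda c)^T(x-c)\le0\}$ and go to step 1.

**Proposition 2** *Under Assumption 1 and for $0<\epsilon\le1$, Algorithm 1 stops after at most $n\big(1+3d\log(16/\epsilon^2)\big)$ solves.*

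*Proof* Let $x_\lambda$ be the zero of $F+\lambda I$, and let $x^*$ be a zero of $F$ in the unit ball. Monotonicity gives $x_\lambda^T(x_\lambda-x^*)\le0$. Hence $\|x_\lambda\|\le1$ and $\|F(x_\lambda)\|\le\epsilon/2$.

If the test in step 2 fails, then $\ell:=\|c-x_\lambda\|>\epsilon/2$. For $\|x-x_\lambda\|\le\epsilon^2/8$,

$$(F(c)+\lambda c)^T(x-c)\le-\lambda\ell^2+2\ell\epsilon^2/8\le0.$$

So $C$ always contains the ball of radius $\epsilon^2/8$ about $x_\lambda$. By Grünbaum's theorem [7], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. There are therefore at most $3d\log(16/\epsilon^2)$ cuts. □

In the range of Theorem 1, the worst-case number of solves thus lies between constant multiples of

$$\frac{nd\log(1/\epsilon)}{\log(nd)}\qquad\text{and}\qquad nd\log(1/\epsilon).$$

## 5 Insights

### 5.1 Coordination rules

Algorithm 1 uses the simplest solve, an evaluation, and treats the scenarios as a single map. In the range of Theorem 1, sampling, adaptive metrics and monotone models of the other scenarios can together improve its worst-case count by at most $O(\log(nd))$.

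A scheme that solves each scenario once per round needs $\Omega(d\log(1/\epsilon)/\log(nd))$ rounds. Taking $n=2$ gives a lower bound of order $d\log(1/\epsilon)/\log d$ for splitting a sum of two monotone maps, whatever preconditioners are used.

### 5.2 Sensitivity information

The factor $d$ reflects the fact that a solve reports only a decision and a value. If scenarios also report derivatives, our argument loses this factor but keeps the other two.

**Corollary 1** *In Theorem 1, suppose $n\ge3$ and that each solve also returns the germ of $F_\omega$ at the answer, including any derivatives. A method making at most $(n-2)K/2$ solves still succeeds with probability less than $1/10$.*

*Proof* The sets $\mathcal Z_k$ are closed, so the germs of $F^{k-1}_\omega$ and $F^k_\omega$ agree outside $\mathcal Z_k$. Repeat the proof with $Q=n-2$. Let the observer learn $A_{\omega,k}$ completely, by constant queries, whenever scenario $\omega$ is solved. Two scenarios receive no queries, so Proposition 1 applies. Now $Qd\le N$ and $N\ge12$, which again gives (9). □

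### 5.3 Scope

The hard instances are general two-stage monotone problems, and they are not Cournot markets of the specific form in [10]. The theorems show that a substantially faster decomposition of that model must use structure beyond monotonicity and Lipschitz continuity, or richer replies.

The construction depends on asymmetry. The large skew terms keep each scenario monotone and cancel in the average. The results therefore give no lower bound for games with a convex potential.

Theorem 1 concerns methods that access a scenario only through Definition 1. It does not cover methods that read or modify the second-stage data. The instances of Theorem 2 have no second stage, so that theorem also applies to the iterative Tikhonov and proximal-point schemes of [10].

## 6 Summary

For monotone Lipschitz equilibrium problems with $n\ge2$ scenarios, $d\ge4$ first-stage variables and accuracy $\epsilon\le(nd)^{-154}$, the worst-case cost of scenario decomposition is $nd\log(1/\epsilon)$ solves, up to a factor $O(\log(nd))$. This holds for randomized methods with arbitrary monotone coordination. For affine maps in this range, the cost is $\Theta(nd)$.

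We have not closed the logarithmic gap for nonlinear maps. We also have not determined the largest $\epsilon$ at which $nd$ solves become necessary, and the exponents obtained here are unlikely to be sharp.

## Appendix

**Lemma 5** *Let $d$ be even. Let $A\in\mathbb S$ have independent normal entries above the diagonal, with arbitrary means and variances at least one. Then $\mathbb P(\|A^{-1}\|\ge t)\le d^3/t$ for all $t>0$.*

*Proof* The Pfaffian is a nonzero polynomial in the entries, so $A$ is almost surely invertible. Fix $k<l$ and condition on all entries above the diagonal except $A_{kl}$. The Pfaffian is affine in $A_{kl}$, and its slope is, up to sign, the Pfaff minor with indices $k,l$ deleted. Hence $(A^{-1})_{kl}$ is either zero or equal to $\pm1/(A_{kl}-c)$ for a constant $c$.

The density of $A_{kl}$ is at most $1/2$, so $\mathbb P(|(A^{-1})_{kl}|\ge t/d)\le d/t$. Now use $\|A^{-1}\|\le d\max_{k<l}|(A^{-1})_{kl}|$ and a union bound. □

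**Lemma 6** *If a polynomial $q$ of degree $D\ge1$ has the complex root $r$, then*

$$\int\frac{|q(t)|}{|t-r|}e^{-t^2/2}dt\le8D\int|q(t)|e^{-t^2/2}dt.$$

*Proof* The function $\varphi(t)=q(t)e^{-t^2/2}/(t-r)$ lies in the complex span of the first $D$ orthonormal Hermite functions. Each of these is bounded in absolute value by $\pi^{-1/4}<1$ [9]. Expanding $\varphi$ in them gives $\|\varphi\|_\infty\le D\|\varphi\|_1$.

The interval $|t-\operatorname{Re}r|\le1/(4D)$ therefore carries at most half of $\|\varphi\|_1$. Outside it, $|t-r|\ge1/(4D)$. Hence $\int|t-r||\varphi(t)|dt\ge\|\varphi\|_1/(8D)$. □
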